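# The price of consistent ratings in targeted match-making

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the match-making version of targeting and selection. Each arriving player should be given the opponent of closest skill, and fixed skills are learned from wins and losses through the moment-matching (TrueSkill) equations. We ask how many of the first $n$ games must use some other opponent if rating differences are to converge to skill differences. For almost every skill vector whose nearest-neighbour graph is disconnected, the critical growth rate is $n^{\alpha^*}$ with $\alpha^*=\min\{1,\frac23(1+\gamma)\}$, where $\gamma$ is the smallest spectral gap among the components of that graph. No policy succeeds with a smaller exponent, and every larger exponent is attained by a policy that does not know the skills. Thus, slower mixing makes consistency cheaper. For i.i.d. normal skills, as the number of players grows, $\alpha^*$ tends to $2/3$ in probability, and the probability that the local time method produces consistent ratings tends to zero.

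## 1 Introduction

In targeting and selection (T&S), introduced by Ryzhov (2018), one looks for the alternative whose unknown mean lies nearest to a target. That paper shows that the knowledge gradient policy can be inconsistent for T&S, and develops the local time method (LTM), which is consistent under normal observations. It then applies the LTM to online gaming. A random contestant requests a game, the contestant's own skill serves as the target, and beliefs are updated by the TrueSkill equations (Herbrich et al., 2006; Dangauthier et al., 2007). The LTM does well in experiments, but its consistency theorem does not cover this setting. We determine how far consistency can be extended to it, by the LTM or by any other policy.

The obstacle is geometric. If every contestant receives the closest opponent, the league typically splits into clusters that never meet. Comparing these clusters requires *mismatches*, meaning games in which the contestant receives some other opponent. Statistically, very few are needed. One could assign random opponents along an arbitrarily sparse sequence of times, estimate skills from the resulting win frequencies, and match greedily at all other times. We show that moment matching behaves very differently. Its ratings require polynomially many mismatches, even if the policy remembers every game.

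The exponent comes from the following balance, which our proofs make precise. After $n^\alpha$ mismatches, the offset between two clusters is known only to within $n^{-\alpha/2}$. Game $n$ moves a rating, on average, by about $1/n$ times the error in the two players' rating difference. If the ratings are consistent and $\gamma<1/2$, these errors are at most about $n^{-\gamma}$. All future mismatches together can therefore shift the offset by about $n^{\alpha-1-\gamma}$. This shift must cover the remaining uncertainty, which forces $\alpha\ge\frac23(1+\gamma)$. Conversely, a slowly mixing cluster keeps some overrated and some underrated players for a long time. A policy can use them to push the other clusters in either direction.

The closest earlier work is by Chen & Ryzhov (2020), who prove consistency for several approximate Bayesian models by treating them as stochastic approximation. We adopt their viewpoint, but study the cost of the schedule of games. For the related Elo system, see Jabin & Junca (2015), Aldous (2017) and Cortez & Tossounian (2024). Olesker-Taylor & Zanetti (2024) bound the error of Elo through the spectral gap of a fixed connected schedule, and Zanetti (2026) allows the schedule to change. In the former bound a larger gap helps, whereas here it raises the cost. Incomplete learning under greedy decisions goes back to Rothschild (1974), and Phan et al. (2019) show that approximate inference can damage Thompson sampling. Our lower bound applies to all policies at once.

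Rating errors also resemble a consensus system. For cut-balanced systems with prescribed coefficients, Hendrickx & Tsitsiklis (2013) prove that groups with finite total interaction generically reach different limits. In our setting, that criterion would suggest that $\alpha^*$ always equals 1. Our construction shows that feedback defeats the criterion, because its total interaction between clusters is finite. We know of no earlier lower or upper bound of this kind for rating systems.

Our results are the following. 1) The LTM is inconsistent for almost every skill vector in an explicit set, whose probability tends to one in large leagues with i.i.d. normal skills (Theorem 2.1 and Proposition 2.1). 2) For almost every skill vector with at least two clusters, no policy obtains consistent ratings with $O(n^\alpha)$ mismatches when $\alpha<\alpha^*$ (Theorem 4.1). 3) This exponent is sharp (Theorem 4.2).

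Section 2 states the model and treats the LTM. Section 3 constructs a conserved quantity for the mean dynamics, which Section 4 uses to prove both bounds. Section 5 discusses limitations. Two supporting arguments appear in the Appendix.

## 2 Match-making with approximate beliefs

Section 2.1 recalls the model of Section 5.2 of Ryzhov (2018). Section 2.2 proves an information bound and applies it to the LTM.

### 2.1 Learning model

There are $M\ge4$ players with fixed skills $\mu\in\mathbb R^M$. For game $n=0,1,\dots$, a contestant $y^n$ is drawn uniformly and independently of the past, and the policy picks an opponent $x^n\ne y^n$. A policy may use $y^n$, the *history* of earlier pairings and outcomes, and independent randomization, but not $\mu$. We choose units so that $x$ beats $y$ with probability $\Phi(\mu_x-\mu_y)$. Let $P_\mu$ be the resulting law, and let $\mathcal F^n$ contain everything that happened before $y^n$ was drawn.

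Player $x$ has a rating $\theta_x^n$ and a variance $(\sigma_x^n)^2>0$, with arbitrary fixed initial values. In a game between $x$ and $y$, let $s=1$ if $x$ wins and $s=-1$ otherwise. Put $\kappa^2=1+\sigma_x^2+\sigma_y^2$ and $z=s(\theta_x-\theta_y)/\kappa$. The moment-matching update, in its standard form, is

$$\theta_x\leftarrow\theta_x+\frac{s\sigma_x^2}{\kappa}v(z),\qquad \sigma_x^2\leftarrow\sigma_x^2\Big(1-\frac{\sigma_x^2}{\kappa^2}w(z)\Big),\tag{1}$$

and likewise with $x$ and $y$ exchanged. Here $v=\phi/\Phi$ and $w=-v'$. We use the standard facts that $0<w<1$ and $w(z)\to1$ as $z\to-\infty$. In particular, $w_0=\inf_{z\le0}w(z)>0$.

Write $e^n=\theta^n-\mu$ and $\operatorname{osc}(e)=\max_xe_x-\min_xe_x$. Only skill differences are identifiable, so we call the ratings *consistent* if $\operatorname{osc}(e^n)\to0$.

We call $\mu$ *generic* if the distances $d_{xy}=|\mu_x-\mu_y|$ are positive and differ between pairs. Each $y$ then has a unique nearest neighbour $\nu(y)$. The components of the graph with edges $\{y,\nu(y)\}$ are the *clusters*. A generic $\mu$ is *split* if it has at least two clusters. Define

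$$\chi_n=1_{\{x^n\ne\nu(y^n)\}},\qquad B_n=\sum_{j<n}\chi_j.$$

The cumulative excess of the targeting loss $(\mu_{x^n}-\mu_{y^n})^2$ over its minimum lies between two positive multiples of $B_n$.

The mean of the update is described by

$$h_\delta(d)=\Phi(\delta)v(\delta+d)-\Phi(-\delta)v(-\delta-d).$$

Its derivative is given by $-h_\delta'(d)=\Phi(\delta)w(\delta+d)+\Phi(-\delta)w(-\delta-d)$, so

$$h_\delta(0)=0,\qquad w_0\Phi(-|\delta|)\le-h_\delta'\le1,\qquad -h_\delta'(0)=J(\delta):=\frac{\phi(\delta)^2}{\Phi(\delta)\Phi(-\delta)}.\tag{2}$$

We abbreviate $J_{xy}=J(\mu_x-\mu_y)$.

By (1), a game raises the precision $p_x=\sigma_x^{-2}$ by $w(z)/(\kappa^2-\sigma_x^2w(z))$, which lies between $w(z)/\kappa^2$ and $w(z)$. Hence the increments of $p_x^n$ lie in $[0,1]$. By (2), their $\mathcal F^n$-conditional means are bounded below by a positive constant, uniformly over bounded $\operatorname{osc}(\mu)$. Setting $q^n=p^n/n$, the martingale strong law gives, under every policy,

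$$0<\liminf_nq_x^n\le\limsup_nq_x^n\le1\quad\text{a.s.}\tag{3}$$

When the ratings are consistent, the conditional mean increment in a game between $x$ and $y$ is $J_{xy}+o(1)$.

### 2.2 Inconsistency of the local time method

The following lemma rules out superefficient estimation of an offset, in the spirit of Le Cam (1953).

**Lemma 2.1.** *Fix a policy and a nonempty proper subset $A$ of the players. Let $N_n$ count the games between $A$ and its complement before time $n$. Let $Z_n$ be a measurable function of $\mu$ and the history at time $n$, which decreases by $t$ when $\mu$ is replaced by $\mu+t1_A$. Then, for Lebesgue-almost every $\mu$,*

$$P_\mu\big(\sqrt{N_n+1}\,Z_n\to0\big)=0.$$

**Proof:** Give $\mu$ a standard normal prior, and write $\mu=\mu^\perp+t1_A$ with $\mu^\perp$ orthogonal to $1_A$. Condition on $\mu^\perp$ and the history. The density $g$ of $t$ is proportional to $e^{-|A|t^2/2}$ times $N_n$ factors of the form $\Phi(\pm t+\text{const})$. Therefore $(\log g)''\ge-k$, where $k=N_n+M$. For any $t_0$,

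$$1\ge g(t_0)\int e^{(\log g)'(t_0)t-kt^2/2}\,dt\ge g(t_0)\sqrt{2\pi/k}.$$

It follows that $P(\sqrt{N_n+M}\,|Z_n|\le\varepsilon)\le\varepsilon$ for all $n$ and $\varepsilon$. By Fatou's lemma, convergence to zero has probability zero. The prior is equivalent to Lebesgue measure, which completes the proof. □

For contestant $y$, the LTM picks the opponent maximizing

$$2s_{xy}f\big(-|\theta_x-\theta_y|/s_{xy}\big),\qquad s_{xy}^2=\sigma_x^2+\sigma_y^2,\qquad f(z)=z\Phi(z)+\phi(z).$$

**Theorem 2.1.** *Consider the skill vectors such that (i) $d_{\nu(y)y}\le1/10$ for all $y$, and (ii) for some nonempty proper subset $A$, we have $d_{xy}\ge2d_{\nu(y)y}$ whenever exactly one of $x,y$ belongs to $A$. For almost every such $\mu$, the ratings under the LTM are inconsistent with probability one.*

**Proof:** Take $\mu$ generic and work on the event of consistency. Choose $0<\eta<1/3$ such that $d_{xy}>(1+\eta)d_{\nu(y)y}$ whenever $x\notin\{y,\nu(y)\}$. Since $\log f(-z)\sim-z^2/2$, the logarithm of the index is $-(1+o(1))d_{xy}^2/(2s_{xy}^2)$. Eventually, the chosen opponent therefore satisfies

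$$\frac{d_{xy}^2}{d_{\nu(y)y}^2}\le(1+\eta)\frac{\sigma_x^2+\sigma_y^2}{\sigma_{\nu(y)}^2+\sigma_y^2}.\tag{4}$$

We first show that $\bar q=\limsup_n\max_xq_x^n\le3/M$. Otherwise, choose $t$ with $\max\{3/M,\bar q/(1+\eta)\}<t<\bar q$. For large $n$, a player $x$ with $q_x^n\ge t$ has variance at most $1+\eta$ times that of anyone else. By (4), such a player is chosen only by contestants with $\nu(y)=x$, and there are at most two of these. Let $n'$ be the last time up to $n$ with $q_x^{n'}<t$, or a fixed large time if that is later. The strong law for contestants gives

$$p_x^n\le tn'+3(n-n')/M+o(n)\le tn+o(n),$$

which contradicts $t<\bar q$.

Next, $\underline q=\liminf_n\min_xq_x^n\ge3/(5M)$. Otherwise, by (3), we can choose $t$ with $\underline q<t<\min\{2\underline q,3/(5M)\}$. For large $n$, a contestant $y$ with $q_y^n\le t$ has $\sigma_x^2\le2\sigma_y^2$ for every $x$. Then (4) gives $d_{xy}\le1/5$, so $J_{xy}\ge4\phi(1/5)^2>3/5$. Starting from the last time at which $q_y>t$, the martingale strong law gives $p_y^n\ge tn-o(n)$, again a contradiction.

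Any two variances are thus within a factor $5+o(1)$ of each other. The right side of (4) is then at most $3(1+\eta)+o(1)<4$. By (ii), only finitely many games cross between $A$ and its complement. Now apply Lemma 2.1 to $Z_n=e_x^n-e_y^n$ with $x\in A$ and $y\notin A$, for each of the finitely many sets $A$. □

**Proposition 2.1.** *If the skills are drawn independently from a fixed normal distribution, conditions (i) and (ii) hold with probability tending to one as $M\to\infty$.*

The proof is in Section 7.

## 3 The level of a cluster

Section 3.1 approximates the ratings by a differential equation. Section 3.2 studies the common error to which a cluster would converge if left alone. Section 3.3 collects the estimates that return us to discrete time. Constants $C,c>0$ may change from line to line.

### 3.1 Mean dynamics

In this section, $\nu$ may be any map with $\nu(y)\ne y$, and clusters are the components of its graph. Define

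$$m_{xy}=\frac{1_{\{\nu(x)=y\}}+1_{\{\nu(y)=x\}}}{M},\qquad q_x^*=\sum_ym_{xy}J_{xy},\qquad (Le)_x=\frac1{q_x^*}\sum_ym_{xy}J_{xy}(e_x-e_y).$$

The matrix $L$ is self-adjoint for the norm $|e|^2=\sum_xq_x^*e_x^2$. Its spectrum lies in $[0,2]$, and its kernel consists of the vectors that are constant on clusters. Let $\gamma$ be its smallest positive eigenvalue.

For a cluster $S$, put $Q_S=\sum_{x\in S}q_x^*$ and $\pi_S(e)=Q_S^{-1}\sum_{x\in S}q_x^*e_x$. For a state $X=(e,q)$, define

$$u=e-\sum_S\pi_S(e)1_S,\qquad r=q-q^*,\qquad |\xi|=|u|+|r|.$$

Let $G_{xy}(X)\in\mathbb R^{2M}$ describe the mean effect of a game between $x$ and $y$. With $\delta=\mu_x-\mu_y$ and $d=e_x-e_y$, its $e_x$-coordinate is $h_\delta(d)/q_x$ and its $e_y$-coordinate is $-h_\delta(d)/q_y$. Its $q_x$- and $q_y$-coordinates equal $-h'_\delta(d)$, and all other coordinates vanish. Set

$$F(X)=\frac1M\sum_yG_{\nu(y)y}(X)-(0,q),\qquad D^n=G_{x^ny^n}(X^n)-G_{\nu(y^n)y^n}(X^n).$$

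While $\operatorname{osc}(e^n)$ is bounded and $q^n$ is bounded away from zero, we have $\kappa=1+O(1/n)$, and (1) gives

$$X^{n+1}=X^n+\frac1n\big(F(X^n)+D^n\big)+\zeta_n.\tag{5}$$

Here $\zeta_n$ is a *noise term*, by which we mean $\eta^{n+1}/n+O(n^{-2})$ with $\eta^{n+1}$ a bounded martingale difference. It accounts for both the contestant and the outcome.

The vector $D^n$ vanishes when $x^n=\nu(y^n)$. By (2), its $e$-part is $O(\operatorname{osc}(e^n))$ and its $q$-part is $O(1)$. Also by (2), the equation $\dot X=F(X)$ implies

$$\dot u=-\Lambda(X)u,\qquad \|\Lambda(X)-L\|=O(|\xi|),\qquad \dot r=-r+O(|u|),\tag{6}$$

where $\Lambda(X)$ acts on vectors with zero cluster averages.

### 3.2 A conserved quantity

Solutions of $\dot X=F(X)$ exist for all $t\ge0$, because $e$ stays within its initial range and $q$ stays positive and bounded. Define the *level* of $S$ by

$$H_S(X)=\limsup_{t\to\infty}\pi_S(e(t)),\qquad X(0)=X.$$

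This function depends only on the coordinates in $S$ and the skill differences within $S$. Adding a constant to $e$ on $S$ adds the same constant to $H_S$.

**Proposition 3.1.** *For small $|\xi|$, the level is a smooth function of $(X,\mu)$, and $\nabla H_S\cdot F=0$. Moreover, for $x\in S$,*

$$H_S=\pi_S(e)+O(|u||\xi|),\qquad \frac{\partial H_S}{\partial e_x}=\frac{q_x^*}{Q_S}+O(|\xi|),\qquad \frac{\partial H_S}{\partial q_x}=\frac{\big(L(I+L)^{-1}u\big)_x}{Q_S}+O(|u||\xi|).\tag{7}$$

**Proof:** The within-cluster differences of $e$, together with $r$, solve a smooth autonomous system. For every $\mu$ it has an equilibrium at zero. By (6), the linearization there is block triangular with negative eigenvalues. Nearby solutions therefore decay exponentially, locally uniformly in $\mu$.

The same holds for each derivative of the solution with respect to the initial point and $\mu$. Indeed, such a derivative solves the exponentially stable variational equation with a forcing term. By induction on the order, this term decays exponentially. For derivatives in $\mu$ alone, we use that the vector field vanishes at zero for every $\mu$.

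The form of $G_{xy}$ gives $\sum_{x\in S}q_x\dot e_x=0$. Consequently,

$$H_S-\pi_S(e)=-\frac1{Q_S}\int_0^\infty\sum_{x\in S}r_x(t)\,\dot e_x(t)\,dt.\tag{8}$$

We may differentiate under the integral, which proves smoothness. The level is constant along solutions, so $\nabla H_S\cdot F=0$.

The right side of (8) vanishes when $u=0$ and has no linear part. To first order, $\dot e(t)=-L\exp(-Lt)u$, and $r(t)$ equals $\exp(-t)r$ plus a term linear in $u$. Thus the part of (8) that is bilinear in $r$ and $u$ equals $Q_S^{-1}\sum_{x\in S}r_x(L(I+L)^{-1}u)_x$. Taylor's theorem now yields (7). □

For small $\operatorname{osc}(e^n)$ and $|r^n|$, equations (5) and (7) give

$$H_S(X^{n+1})-H_S(X^n)=\frac1n\nabla H_S\cdot D^n+\text{noise},\qquad |\nabla H_S\cdot D^n|\le C\operatorname{osc}(e^n)1_{\{x^n\ne\nu(y^n)\}}.\tag{9}$$

Apart from noise, only mismatches move the levels, and their effect is limited by the current error.

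### 3.3 Connection to the discrete process

**Lemma 3.1.** *Let $(\zeta_j)_{j\ge n_0}$ be noise terms and $T_n=\sum_{j\ge n}\zeta_j$.*

*(a) If $0\le\beta<1/2$, then $\mathbb E\sup_{n\ge n_0}(n/n_0)^\beta|T_n|\le Cn_0^{-1/2}$.*

*(b) Suppose $z^{j+1}=(I-\Lambda_j/j)z^j+g_j+\zeta_j$ for $n_0\le j<n$. In some norm, let $\|\Lambda_j\|\le C$ and $\|I-\Lambda_j/j\|\le1-\rho/j$, where $\rho\ge0$. If $P$ is the ordered product of the matrices $I-\Lambda_j/j$, then*

$$|z^n-Pz^{n_0}|\le|T_n|+\Big(\frac{n_0}{n}\Big)^\rho|T_{n_0}|+\sum_{j=n_0}^{n-1}\Big(\frac{j+1}{n}\Big)^\rho\Big(|g_j|+\frac{C|T_j|}{j}\Big).$$

**Proof:** Doob's inequality gives $\mathbb E\sup_{n\ge m}|T_n|\le Cm^{-1/2}$. Summing over $m=2^kn_0$ proves (a). For (b), the vector $\tilde z^j=z^j+T_j$ satisfies

$$\tilde z^{j+1}=(I-\Lambda_j/j)\tilde z^j+g_j+\Lambda_jT_j/j.$$

Iterate this, using $\prod_{i=j}^{n-1}(1-\rho/i)\le(j/n)^\rho$. □

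We also need a form of (1) that remains valid for large errors. The mean change in $e_x$ is $h_\delta((\delta+d)/\kappa-\delta)/(\kappa p_x)$. By (2), this equals

$$-\frac{g}{\kappa^2p_x}\big(d-\delta(\kappa-1)\big)\quad\text{for some }g\in[w_0\Phi(-|\delta|),1].$$

Thus, whenever $q^n$ is bounded away from zero,

$$e^{n+1}=(I-\Gamma_n)e^n+\eta^{n+1}/n+O(n^{-2}),\qquad |\eta^{n+1}|\le C(1+\operatorname{osc}(e^n)),\tag{10}$$

where $\eta^{n+1}$ is a martingale difference. The matrix $I-\Gamma_n$ is stochastic. Its only nonzero off-diagonal entries join the two players, and both have exact order $1/n$. Stochastic matrices do not increase oscillation, so Lemma 3.1(b) applies to (10) with $\rho=0$, using $\operatorname{osc}$ as a norm modulo constants.

## 4 The mismatch exponent

For a split $\mu$, compute $\gamma$ from its nearest-neighbour map and define

$$\alpha^*(\mu)=\min\Big\{1,\ \frac23(1+\gamma)\Big\}.$$

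Section 4.1 proves the lower bound, and Section 4.2 shows that it cannot be improved. Section 4.3 evaluates the exponent.

### 4.1 A lower bound for every policy

**Theorem 4.1.** *Fix any policy. For Lebesgue-almost every split $\mu$ and every $0\le\alpha<\alpha^*(\mu)$,*

$$P_\mu\big(\text{the ratings are consistent and }B_n=O(n^\alpha)\big)=0.$$

**Proof:** Work on the event in question. Since $B_n=o(n)$, the strong law gives $q^n\to q^*$. Thus $X^n$ eventually stays in a fixed neighbourhood where (5), (6) and (9) hold. Set the noise terms to zero whenever $X^n$ is outside this neighbourhood. By Lemma 3.1(a), their tail sums are a.s. $O(n^{-\beta})$ for every $\beta<1/2$.

Suppose that $\operatorname{osc}(e^n)=O(n^{-a})$, as is true for $a=0$. For clusters $S\ne S'$, consistency and (7) imply $H_S(X^n)-H_{S'}(X^n)\to0$. Sum (9) from $n$ to infinity and group the terms in dyadic blocks. For every $\beta<1/2$,

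$$|H_S(X^n)-H_{S'}(X^n)|=O\Big(\sum_{j\ge n}\chi_jj^{-1-a}+n^{-\beta}\Big)=O\big(n^{\alpha-1-a}+n^{-\beta}\big).\tag{11}$$

Next apply Lemma 3.1(b) to $u^n$, with $\Lambda_j=\Lambda(X^j)\to L$ and $g_j=O(\chi_jj^{-1-a})$. Any $\rho<\gamma$ is allowed from some time on. Dyadic summation gives

$$|u^n|=O(n^{-a'})\quad\text{for every }a'<\min\{\gamma,\tfrac12,a+1-\alpha\}.$$

By (7), $\operatorname{osc}(e)\le C(|u|+\max_{S,S'}|H_S-H_{S'}|)$. Hence $\operatorname{osc}(e^n)=O(n^{-a'})$ for the same values of $a'$. Since $1-\alpha>0$, finitely many repetitions show that (11) holds for every $a<\min\{\gamma,1/2\}$.

Because $\alpha<\alpha^*$, we can choose $a$ and $\beta$ with $1-\alpha+a>\alpha/2$ and $\beta>\alpha/2$. Then $Z_n=H_S(X^n)-H_{S'}(X^n)$ is $o(n^{-\alpha/2})$. Every game between $S$ and its complement is a mismatch, so $\sqrt{N_n+1}\,Z_n\to0$ with $A=S$.

For a fixed map $\nu$, the quantity $Z_n$ is defined for all $\mu$, and it decreases by $t$ when $t1_S$ is added to $\mu$. Lemma 2.1, applied to the finitely many choices of $(\nu,S,S')$, completes the proof. □

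**Corollary 4.1.** *For almost every split $\mu$, the greedy, DrawChance and Thompson policies of Ryzhov (2018) give inconsistent ratings with probability one.*

**Proof:** These policies respectively minimize $(\theta_x-\theta_y)^2+s_{xy}^2$, maximize the predictive density of a draw, and minimize a sampled squared skill difference. By (3), the variances are $O(1/n)$, so the sampling perturbations tend to zero a.s. On the event of consistency, all three policies eventually choose $\nu(y^n)$. Then $B_n$ is bounded, and Theorem 4.1 applies. □

### 4.2 A policy that attains every larger exponent

**Theorem 4.2.** *For every $\alpha\in(2/3,1)$, there is a policy with the following property. For every split $\mu$ with $\alpha^*(\mu)<\alpha$, the ratings are consistent and $B_n=O(n^\alpha)$, $P_\mu$-almost surely.*

Define the *star map* by $\nu^\circ(y)=1$ for $y\ne1$, and $\nu^\circ(1)=2$. The next lemma is proved in Section 6. It also shows that the exponent 1 is always attainable.

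**Lemma 4.1.** *Suppose all games after a given history follow the star map. Then the ratings are consistent a.s. Moreover, for each $\Delta$ there is a constant $C_\Delta$, independent of the history, such that*

$$P_\mu\big(\operatorname{osc}(e^m)\le C_\Delta m^{-1/2},\ \min_xq_x^m\ge1/C_\Delta\ \big|\ \text{history}\big)\ge0.9$$

*whenever $\operatorname{osc}(\mu)\le\Delta$ and $m$ exceeds a threshold depending only on $\Delta$ and the history.*

There are finitely many histories of length $k$. Fix $m(k)>k$ exceeding all their thresholds for $\Delta=1,\dots,k$.

The policy makes a sequence of *attempts*. Each attempt begins by drawing a guess from a fixed distribution that gives every possible guess positive probability. A guess consists of a map $\nu$ with at least two clusters, a cluster $S_*$, players $x_+,x_-\in S_*$, a number $\varepsilon\in\{1/2,1/3,\dots\}$, and an integer $R\ge2$. Put $Q'_{S_*}=(1+\gamma)Q_{S_*}$, and $Q'_S=Q_S$ for the other clusters. For $S\ne S_*$, define

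$$Y_S=H_S-\frac{\sum_{S'}Q'_{S'}H_{S'}}{\sum_{S'}Q'_{S'}}.\tag{12}$$

Every difference of levels is a linear combination of the $Y_S$.

An attempt that begins at time $k$ has three stages.

1. Follow the star map until time $m=m(k)$.
2. Follow $\nu$ until time $n_0=Rm$.
3. For $n\ge n_0$, let $t_n=n/n_0$ and $\varepsilon_n=\varepsilon t_n^{\alpha-1}$. Independently of everything else, make game $n$ a *measurement game* with probability $\varepsilon\varepsilon_n$, and a *steering game* with probability $\varepsilon_n$. Otherwise follow $\nu$.

Measurement games follow the star map. Let $W_x^n$ count those of the current attempt, before time $n$, in which $x$ was the contestant and won. Let $V_n=\sum_{j=n_0}^{n-1}\varepsilon\varepsilon_j$. Set $\hat\mu_1^n=0$ and $\hat\mu_x^n=\Phi^{-1}(MW_x^n/V_n)$ for $x\ne1$, using zero when this is undefined. Let $\hat Y_S^n$ be (12) computed with $\hat\mu^n$ in place of $\mu$ throughout.

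In a steering game, a contestant from $S\ne S_*$ plays $x_+$ if $\hat Y_S^n<0$, and plays $x_-$ otherwise. A contestant from $S_*$ follows $\nu$.

The attempt is aborted at the first $n\ge2n_0$ at which $\nu$ is not a nearest-neighbour map for $\hat\mu^n$, or $\operatorname{osc}(\theta^n-\hat\mu^n)>1/\log n$. A new attempt then begins.

**Proof of Theorem 4.2:** The assumption $\alpha^*<\alpha<1$ implies

$$\gamma<\beta:=1-\alpha+\gamma<\alpha/2<1/2.$$

*Step 1: An attempt that is never aborted succeeds.* Imagine stage 3 continued forever. The martingale $MW_x^n-V_n\Phi(\mu_x-\mu_1)$ has variance at most $MV_n$. For $n\ge(1+\varepsilon)n_0$, the quantity $V_n$ is comparable to $n_0t_n^\alpha$, with constants depending on $\varepsilon$. Since $\beta<\alpha/2$, Doob's inequality on dyadic blocks gives

$$\mathbb E\Big[\sup_{n\ge(1+\varepsilon)n_0}t_n^\beta\Big|\frac{MW_x^n}{V_n}-\Phi(\mu_x-\mu_1)\Big|\ \Big|\ \mathcal F^{n_0}\Big]\le C_\varepsilon n_0^{-1/2}.\tag{13}$$

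In particular, $\operatorname{osc}(\hat\mu^n-\mu)\to0$ a.s., whatever the guess. If the attempt is never aborted, the ratings are therefore consistent and $\nu$ is the true nearest-neighbour map. In stage 3, only measurement and steering games can then be mismatches, and their number is a.s. $O(n^\alpha)$.

It now suffices to find one guess for which every sufficiently late attempt survives forever with conditional probability bounded away from zero. Take the true map $\nu$. Choose an eigenvector $\psi$ with $L\psi=\gamma\psi$ and $\operatorname{osc}(\psi)=1$, supported on one cluster $S_*$. Since $\pi_{S_*}(\psi)=0$, we can choose $x_\pm$ with $\psi_{x_+}>0>\psi_{x_-}$.

We take $\varepsilon$ small, then $R$ large, then a number $K$ large, and finally $n_0$ large. Unsubscripted constants do not depend on these four quantities. Put

$$a=Kn_0^{-1/2},\qquad a_n=at_n^{-\gamma},\qquad b_n=\sqrt\varepsilon\,\varepsilon_na_n=\varepsilon^{3/2}at_n^{-\beta},$$

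where $n_0$ is large enough that $a\le\varepsilon^2$.

*Step 2: The error points along $\psi$ with probability bounded below.* Run the first two stages under the skills $\mu'=\mu+a\psi$. Apply Lemma 4.1 with a fixed integer $\Delta\ge\operatorname{osc}(\mu)+1$. On the event in that lemma, $q_x^n\ge1/(RC_\Delta)$ throughout stage 2.

Now apply Lemma 3.1 to (10), stopping if the oscillation exceeds 1. With conditional probability at least $0.9$, we obtain $\operatorname{osc}(\theta^n-\mu')\le C_Rn_0^{-1/2}$ throughout stage 2. Chebyshev's inequality for the precision increments then gives $|r^{n_0}|\le C/R+o(1)$, outside an event of probability $o(1)$. For large $R$ and $K$, the event

$$E=\big\{\operatorname{osc}(e^{n_0}-a\psi)\le\varepsilon^2a,\ \ |r^{n_0}|\le\varepsilon^2\big\}$$

thus has conditional $P_{\mu'}$-probability at least $1/2$. Here $e$ and $r$ are still defined using $\mu$.

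Winning probabilities under $\mu$ and $\mu'$ differ by $O(a)$. Under $P_\mu$, the likelihood ratio of the two stages therefore has second moment at most $(1+Ca^2)^{n_0}\le\exp(CK^2)$. By Cauchy–Schwarz, the conditional $P_\mu$-probability of $E$ is at least $\frac14\exp(-CK^2)$. From now on, we work under $P_\mu$ and condition on a history in $E$.

*Step 3: The error keeps its shape.* Write $Y_S^n=Y_S(X^n)$. By (7), $|Y_S^{n_0}|\le C\varepsilon^2a$. Let $\tau$ be the first $n\ge n_0$ at which one of the bounds

$$|r^n|\le\sqrt\varepsilon,\qquad \operatorname{osc}(e^n)\le2a_n,\qquad \max_S|Y_S^n|\le b_n\tag{14}$$

fails. In (5) and (9), replace $D^n$ by its $\mathcal F^n$-conditional mean and absorb the difference into the noise. Before $\tau$, this mean has $e$-part $O(\varepsilon_na_n)$ and $q$-part $O(\varepsilon_n)$. Set all noise terms to zero from $\tau$ onwards.

By Proposition 3.1, and because $\gamma$ is locally Lipschitz in $\mu$, we have $|\hat Y_S^n-Y_S^n|\le C\operatorname{osc}(\hat\mu^n-\mu)$ before $\tau$ whenever the right side is small. Take $K$ large. By Lemma 3.1(a), (13) and Markov's inequality, the following statements hold together with probability at least $1/2$:

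- For all $n\ge n_0$, the tail sums of the noise in $u^n$, $r^n$ and $Y_S^n$ have size at most $b_n/8$.
- For all $n\ge(1+\varepsilon)n_0$, we have $\operatorname{osc}(\hat\mu^n-\mu)\le b_n$, and also $|\hat Y_S^n-Y_S^n|\le b_n/8$ if $n<\tau$.

We show that $\tau=\infty$ on this event. Let $\omega=\min\{\gamma,1-\alpha\}$. Apply Lemma 3.1(b) to $r^n$, with $\rho=1$ and $g_j=O((a_j+\varepsilon_j)/j)$. This gives

$$|r^n|\le C\varepsilon t_n^{-\omega},\qquad n\le\tau.\tag{15}$$

Next apply it to $u^n$, with $\Lambda_j=L$ and $\rho=\gamma$. By (6) and (15), $g_j=O(\varepsilon t_j^{-\omega}a_j/j)$. Also, $P\psi=t_n^{-\gamma}(1+O(1/n_0))\psi$. Since $\omega>0$ and $\beta>\gamma$,

$$|u^n-a_n\psi|\le C\varepsilon a_n,\qquad n\le\tau.\tag{16}$$

At any $n\le\tau$ with $\max_S|Y_S^n|\le b_n$, equations (7), (15) and (16) therefore imply

$$\operatorname{osc}(e^n-a_n\psi)\le C\varepsilon a_n.\tag{17}$$

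*Step 4: Steering moves each $Y_S$ in the intended direction.* Let $n<\tau$, and consider a steering game between $y\in S\ne S_*$ and $x\in\{x_+,x_-\}$. By (17), $e_x^n-e_y^n=a_n\psi_x+O(\varepsilon a_n)$. Because $\psi$ vanishes on $S$, the omitted game between $y$ and $\nu(y)$ contributes only $O(\varepsilon a_n)$ to $\nabla H_S\cdot D^n$. Using (7), we find

$$\nabla H_S\cdot D^n=\frac{J_{xy}a_n\psi_x}{Q_S}+O(\varepsilon a_n),$$

$$\nabla H_{S_*}\cdot D^n=\frac{J_{xy}a_n\psi_x}{Q_{S_*}}\Big(-1+\frac{\gamma}{1+\gamma}\Big)+O(\varepsilon a_n).$$

The two terms in parentheses come from the rating of $x$ and the precision of $x$. The other levels are unaffected. The leading terms cancel in the weighted average in (12). Thus this game contributes $J_{xy}a_n\psi_x/Q_S+O(\varepsilon a_n)$ for $Y_S$, and $O(\varepsilon a_n)$ for each other $Y_{S'}$.

A measurement game contributes $O(a_n)$ and has probability $\varepsilon\varepsilon_n$. Let $\tilde Y_S^n$ be $Y_S^n$ plus the tail sum of its noise. For small $\varepsilon$, we conclude that

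$$\frac{c\,\varepsilon_na_n}{n}\le|\tilde Y_S^{n+1}-\tilde Y_S^n|\le\frac{C\varepsilon_na_n}{n},\tag{18}$$

and that the increment is positive exactly when $\hat Y_S^n<0$.

*Step 5: The bounds persist.* We claim that $|\tilde Y_S^n|\le b_n/2$ for all $n\le\tau$. Up to time $\lceil(1+\varepsilon)n_0\rceil$, (18) gives $|\tilde Y_S^n|\le b_{n_0}/8+C\varepsilon^2a\le b_n/2$. After that time, we use induction.

If $|\tilde Y_S^n|\le b_n/4$, the next increment is at most $Cb_n/(n\sqrt\varepsilon)$ in size, so the claim holds at $n+1$. Otherwise, $\hat Y_S^n$ and $\tilde Y_S^n$ have the same sign. Then $\tilde Y_S^n$ moves towards zero, without crossing it, by at least $cb_n/(n\sqrt\varepsilon)$. For small $\varepsilon$, this exceeds $\beta b_n/n\ge b_n-b_{n+1}$, which proves the claim.

Hence $|Y_S^n|\le5b_n/8$ for $n\le\tau$. Together with (15) and (17), this shows that (14) cannot fail at a finite time $\tau$.

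Finally, $\operatorname{osc}(\hat\mu^n-\mu)\le b_n$ and $\operatorname{osc}(\theta^n-\hat\mu^n)\le3a_n\le3Kn^{-\gamma}$ for $n\ge2n_0$. For large $n_0$, neither condition for aborting ever occurs. The attempt survives with conditional probability at least $\frac18\exp(-CK^2)$, as needed. □

### 4.3 Values of the exponent

If a split league has only clusters of two or three players, then $\gamma\ge1$ and $\alpha^*=1$. For almost every such league, no exponent below 1 allows consistent ratings.

Now take six players: a chain of four with increasing gaps, and a distant pair. As the gaps in the chain shrink, its edge weights become proportional to $(2,1,1)$. The eigenvalues of its block of $L$ tend to $0$, $1\pm1/\sqrt3$ and $2$. Thus $\alpha^*\to\frac23(2-1/\sqrt3)\approx0.948$. Longer chains lower the exponent further.

**Proposition 4.1.** *Draw the skills independently from a fixed normal distribution. As $M\to\infty$, the league is split with probability tending to one, and $\alpha^*\to2/3$ in probability.*

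The proof is in Section 7.

## 5 Conclusion

The consistency of the LTM does not carry over to match-making with moment-matched beliefs. For almost every split league, any policy that restores consistency pays a polynomial number of mismatches, with sharp exponent $\min\{1,\frac23(1+\gamma)\}$. This cost comes from the learning model, since estimates based on win frequencies avoid it.

Our results concern fixed skills and two-player games, without the variance inflation that deployed systems use to track changing skills. The policy of Theorem 4.2 serves to prove sharpness and is not meant for practice, as its constants may be very large. We have not settled the boundary case $\alpha=\alpha^*<1$.

## 6 Appendix: ratings under the star map

**Proof of Lemma 4.1:** All estimates are conditional on the given history and uniform over $\operatorname{osc}(\mu)\le\Delta$. Let $m_k=2^km_0$. By Azuma's inequality and a union bound, the following statements hold with probability tending to one as $m_0\to\infty$:

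- We have $c\le q_x^j\le2$ for all $x$ and all $j\ge m_0$.
- Each player is the contestant at least $m_k/(2M)$ times in every block $[m_k,m_{k+1})$.

Let $P_k$ be the product of the matrices $I-\Gamma_j$ in (10) over block $k$. Their diagonal entries are at least $1-C/j$. Each game with contestant $x\ne1$ has an entry of at least $c/j$ in position $(x,1)$. Expanding the product shows that every entry in the first column of $P_k$ is at least some $c'>0$. Hence $\operatorname{osc}(P_ke)\le(1-c')\operatorname{osc}(e)$.

Put $O_k=\operatorname{osc}(e^{m_k})$. Stop the noise at the end of block $k$, or earlier if $\operatorname{osc}(e^j)>2O_k+1$ or $\min_xq_x^j<c$. By Lemma 3.1(a), its tail sums are at most $m_k^{-1/4}(1+O_k)$, except with probability $Cm_k^{-1/4}$. These probabilities sum to $O(m_0^{-1/4})$. Outside the exceptional events, Lemma 3.1(b) gives

$$\operatorname{osc}(e^j)\le O_k+Cm_k^{-1/4}(1+O_k)$$

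within the block, so early stopping does not occur. It also gives

$$O_{k+1}\le(1-c')O_k+Cm_k^{-1/4}(1+O_k).$$

There are finitely many histories of length $m_0$, so $O_0$ has a deterministic bound. Thus, with probability as close to one as we wish, $\operatorname{osc}(e^j)$ is bounded by a deterministic sequence tending to zero. This proves consistency. Another application of Azuma's inequality gives the same conclusion for $|r^j|$, where $r$, $u$ and $L$ now refer to the star map.

For a weighted star, $I-L$ has rank two, with nonzero eigenvalues $\pm1$. Hence $\gamma=1$. Choose a small neighbourhood in which $\|\Lambda(X)-L\|\le1/4$. Then choose $m'$ so that $X^j$ stays there for all $j\ge m'$ with probability at least $0.95$. Let $\tau$ be the first time $j\ge m'$ at which $X^j$ is outside it, and let $U_j=\mathbb E[|u^j|^21_{\{\tau>j\}}]$. By (5) and (6), with $D^j=0$,

$$U_{j+1}\le\Big(1-\frac3{2j}\Big)U_j+\frac C{j^2}.$$

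It follows that $U_m\le3C/m$ for all large $m$, where $C$ does not depend on the history. Markov's inequality completes the proof. □

## 7 Appendix: large leagues

**Proof of Proposition 2.1:** The largest gap between consecutive skills tends to zero in probability. To see this, standardize the skills, let $z_M=\sqrt{2\log M}$, and fix $\eta>0$. With probability tending to one, all skills lie in $[-z_M,z_M]$, and every cell of an $\eta$-grid inside $[-z_M+\eta,z_M-\eta]$ is occupied. Indeed, there are $O(z_M)$ cells, each with expected count at least $c\exp(\eta z_M)$. This proves (i).

Represent uniform spacings by independent standard exponentials $E_i$. Uniformly over $M/4\le i\le3M/4$, the $i$th gap between skills is $(1+o_P(1))E_i\,g(i/M)/M$, where $g$ is the continuous, positive derivative of the quantile function. By independence, union bounds and Chernoff's inequality, the following statements hold with probability tending to one:

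- Every $E_j$ is at most $2\log M$.
- Some $i\in[M/3,2M/3]$ has $E_i\ge0.9\log M$.
- For every such $i$, we have $E_j\le0.2\log M$ whenever $0<|j-i|\le2\log^2M$.
- Any $\lceil\log^2M\rceil$ consecutive $E_j$ have sum at least $\frac12\log^2M$.

Let $A$ consist of the players below such a gap $i$. A player within $\lceil\log^2M\rceil$ places of this gap has nearest-neighbour distance at most $2/9+o(1)$ times the gap. Any other player in the middle half is at distance at least $c\log^2M/M$ from the opposite side, and has nearest-neighbour distance $O(\log M/M)$. The remaining players are at distance at least $c$ from the opposite side, and have nearest-neighbour distance $o(1)$. This proves (ii). □

**Proof of Proposition 4.1:** Condition (ii) implies that the league is split. Fix $\ell$. With probability tending to one, some $\ell+1$ consecutive exponentials in the middle half satisfy $E_{j+1}\ge2E_j$ throughout. The corresponding gaps increase, so some cluster has at least $\ell$ players.

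Every cluster is a path. Under condition (i), its edge weights $Mm_{xy}J_{xy}$ lie in $[3/5,2]$. Use position along the path, centred by $\pi_S$, as a test vector in the Rayleigh quotient. This gives $\gamma\le C/\ell^2$ for an absolute constant $C$. Since $\ell$ was arbitrary, $\gamma\to0$ in probability, and hence $\alpha^*\to2/3$. □
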